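\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsfonts,amssymb}

\title{An elementary proof of the normal approximation in the smoothness test for a density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{abstract}
The normal approximation behind the smoothness test of \'Cmiel, Dziedziul and Wolnik is considered. A short proof is given, in which the only quoted theorem is the classical Berry--Esseen inequality for sums of bounded independent variables. The variance is bounded from below by means of a single wavelet coefficient. The quadratic part of the estimator is handled by conditioning on the observations that fall far from the defects of the density. The resulting bound is slightly stronger than the original one.
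\end{abstract}

\maketitle

\section{Introduction}

Estimators of the Besov smoothness of a density were constructed from histograms in \cite{DKW} and from wavelets in \cite{DC}. In \cite{CDW} \'Cmiel, Dziedziul and Wolnik turned the wavelet estimator into a test. They consider a class $\mathcal S$ of piecewise-smooth densities $f$, whose index $m$ is the order of the first derivative that has a jump. They mix $f$ with a fixed smooth density and estimate the energy $\|Q_jf_\pi\|_2^2$ of the mixture $f_\pi$ at the resolution level $j$ by a U-statistic $L_{n,j}$. Their main theorem \cite[Theorem 6.2]{CDW} states that
\begin{equation}\label{goal}
\sup_{z\in\R}\left(P\left(\frac{\sqrt n}{2\tilde\sigma_j}\left[L_{n,j}-\|Q_jf_\pi\|_2^2\right]\le z\right)-\Phi(z)\right)^2\le C\,n^{-\frac1{2m+3}}
\end{equation}
for $j\ge N$ and $n\ge C_12^{j(2m+3)}$. Here $\Phi$ is the standard normal distribution function and $\tilde\sigma_j^2$ is the variance of $Q_jf_\pi(X_1)$. The level $N$ may depend on $f$, while $C$ is common to the whole class.

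\medskip\noindent
The proof in \cite{CDW}, which is the only one we know of, has five ingredients. Proposition 3.1 of that paper is a two-sided estimate of $\|Q_jf\|_p$, obtained from \cite{DC} and from approximation in Sobolev spaces. Theorem 5.1 compares the norms of $Q_jf_\pi$ with and without the weight $f_\pi$. Lemmas 6.1 and 6.2 estimate a second and a third moment. The last and deepest ingredient is a Berry--Esseen inequality for U-statistics, which is proved by Stein's method (see \cite{CS}).

\medskip\noindent
In this paper we prove \eqref{goal} without these five results. Taylor's formula shows that one wavelet coefficient is large, and the Cauchy--Schwarz inequality on the support of that one wavelet gives the lower bound for $\tilde\sigma_j$. The second moment is bounded by orthonormality, and a pointwise bound replaces the third moment. The inequality for U-statistics becomes unnecessary because of the following observation. The linear part of $L_{n,j}$ is determined mainly by the observations near the defects, and the quadratic part mainly by the other observations. If we condition on the latter, then the quadratic part is essentially a shift of a sum of independent variables. This shift has mean zero, so its first order effect vanishes.

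\medskip\noindent
The cancellation improves the right side of \eqref{goal} by the factor $2^{-j/5}$. For this reason we do not have to follow any constants. They may all depend on $f$, and \eqref{goal} still holds with $C=1$ for large $j$. This also repairs one point in \cite{CDW}, where the uniformity of $C$ is deduced from a common bound for $\|f\|_\infty$ on $\mathcal S$. The definition of $\mathcal S$ does not provide such a bound (see Remark \ref{unbounded}).

\medskip\noindent
Several ideas are taken from earlier work. The choice of the large coefficient in Lemma \ref{coef} comes from \cite{DC} and \cite{CDW}. The decomposition in Lemma \ref{hoef} is Hoeffding's \cite{H}, and the variance bound there is the usual one for projection kernels. The closest precedent of our conditioning is in the paper of Robins, Li, Tchetgen Tchetgen and van der Vaart \cite{RLTV}. They condition on the cells of a partition to prove a central limit theorem in the opposite situation, where the quadratic part dominates. General bounds in which the quadratic part enters through its variance are due to Alberink and Bentkus \cite{AB} and were recently extended in \cite{JLWZ}. These bounds are much harder and our proof does not use them. Remark \ref{sharp} shows what they would add.

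\section{Wavelet projections}

Let $\psi$ be the wavelet of an $r$-regular wavelet basis ($r$-RWB) in the sense of \cite{CDW}. We need only the following properties. The function $\psi$ is real and continuous, it vanishes outside $[0,S]$ for some $S\in\N$, its integer translates are orthonormal, and for $d=d(r)$
\begin{equation}\label{moment}
\int_\R x^s\psi(x)\,dx=0,\qquad s=0,1,\dots,d.
\end{equation}
The next condition is a hypothesis of \cite[Theorem 6.2]{CDW}, and it is in force throughout.

\begin{assumption}\label{assum}
For some $0<\delta<1$ the function $\psi$ has no zero in $(0,1+\delta]$.
\end{assumption}

\noindent For a resolution level $j$ we write
\[
h=2^{-j},\qquad \psi_k(x)=h^{-1/2}\psi(x/h-k),\qquad I_k=[kh,(k+S)h],
\]
so that $\psi_k$ vanishes outside $I_k$. For $p\in L^2(\R)$ we put
\[
\beta_k=\langle p,\psi_k\rangle,\qquad Q_jp=\sum_{k\in\Z}\beta_k\psi_k .
\]
The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$, and the threshold implied by the words ``for large $j$'', may depend on the wavelet, the density and $C_1$. They never depend on $j$, $k$, $n$ or $x$.

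\section{Piecewise-smooth functions}

\begin{definition}
A compactly supported function $p$ is piecewise-smooth with index $m\ge0$ and a finite set of defects $D$ if
\begin{itemize}
\item $p\in C^{m-1}(\R)$, when $m\ge1$,
\item on each component of $\R\setminus D$ the function $p$ is of class $C^{m+1}$ up to the endpoints,
\item $p^{(m)}(a^-)\ne p^{(m)}(a^+)$ for some $a\in D$.
\end{itemize}
The class $\mathcal S=\mathcal S([-1,1],d,\Delta_1,\Delta_2,N_S)$ consists of such functions with support in $[-1,1]$, index $m\le d$ and at most $N_S$ defects, at each of which the size of the jump of the $m$-th derivative lies between $\Delta_1>0$ and $\Delta_2$.
\end{definition}

\noindent The parameters $\Delta_1,\Delta_2,N_S$ will play no role. All we need to know about these functions is contained in one lemma.

\begin{lemma}\label{coef}
Let $p$ be piecewise-smooth with index $m\le d$, and let $p^{(m)}$ have a jump at $a\in D$. Then for large $j$
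\begin{itemize}
\item[(i)] $|\beta_k|\lesssim h^{m+3/2}$ if $I_k\cap D=\emptyset$,
\item[(ii)] $|\beta_k|\lesssim h^{m+1/2}$ for all $k$,
\item[(iii)] $|\beta_k|\gtrsim h^{m+1/2}$ for some $k$ with $a\in I_k$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof}: If $I_k$ contains no defect, then on $I_k$ the function $p$ differs by $O(h^{m+1})$ from a polynomial of degree at most $m$. Since $\|\psi_k\|_1\lesssim h^{1/2}$, (i) follows from \eqref{moment}.

Otherwise, for large $j$, the interval $I_k$ contains exactly one defect $y$. The left and right Taylor expansions at $y$ agree below the order $m$. Hence on $I_k\setminus\{y\}$
\[
p(x)=q(x)+\gamma_y(x-y)^m\mathbf 1_{\{x<y\}}+O(h^{m+1}),\qquad \gamma_y=\frac{p^{(m)}(y^-)-p^{(m)}(y^+)}{m!},
\]
where $q$ is a polynomial of degree at most $m$. With $\eta=y/h-k\in[0,S]$, condition \eqref{moment} gives
\[
\beta_k=\gamma_y\,h^{m+1/2}\int_0^\eta(t-\eta)^m\psi(t)\,dt+O(h^{m+3/2}),
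\]
which proves (ii). For (iii) take $y=a$ and choose $k$ so that $\delta<\eta\le1+\delta$. By Assumption \ref{assum} we have $a\in I_k$ and the integrand has constant sign. So the modulus of the integral is at least $\int_0^\delta(\delta-t)^m|\psi(t)|\,dt>0$. \qed

\section{Smoothness estimator}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with a bounded, compactly supported density $p$. Then $\E\psi_k(X_1)=\beta_k$. We put
\[
\theta=\|Q_jp\|_2^2=\E\,Q_jp(X_1),\qquad \tilde\sigma_j^2=\Var Q_jp(X_1),
\]
and in this section we suppose that $\tilde\sigma_j>0$. The estimator of $\theta$ and its normalized version are
\[
L_{n,j}=\frac2{n(n-1)}\sum_{i<l}\sum_{k\in\Z}\psi_k(X_i)\psi_k(X_l),\qquad
T_{n,j}=\frac{\sqrt n}{2\tilde\sigma_j}(L_{n,j}-\theta).
\]
The linear part of $T_{n,j}$ is
\[
W=\frac1{\sqrt n}\sum_{i=1}^nu(X_i),\qquad\text{where}\quad u=\frac{Q_jp-\theta}{\tilde\sigma_j},\quad \E u(X_1)=0,\quad \E u^2(X_1)=1.
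\]
To describe the quadratic part, let $\bar\psi_k=\psi_k-\beta_k$ and for a finite set $K\subset\Z$ define
\[
H_K(x,y)=\sum_{k\in K}\bar\psi_k(x)\bar\psi_k(y),\qquad
R(K)=\frac1{\tilde\sigma_j\sqrt n\,(n-1)}\sum_{i<l}H_K(X_i,X_l).
\]

\begin{lemma}\label{hoef}
Let $K_*$ be the set of all $k$ such that $I_k$ meets $\supp p$. Then $T_{n,j}=W+R(K_*)$ almost surely. Moreover, for every finite $K$
\[
\E R(K)=0,\qquad \E R(K)^2\le\frac{\|p\|_\infty^2\,\#K}{n\tilde\sigma_j^2}.
\]
\end{lemma}

\noindent\textbf{Proof}: Only $k\in K_*$ contribute to $L_{n,j}$ and $Q_jp$. Substituting $\psi_k=\beta_k+\bar\psi_k$ and using $\sum_k\beta_k\bar\psi_k=\tilde\sigma_ju$ we get the decomposition. The kernel $H_K$ has mean zero in each variable, so the terms of $R(K)$ are centered and uncorrelated. Thus
\[
\E R(K)^2=\frac{\E H_K^2(X_1,X_2)}{2(n-1)\tilde\sigma_j^2}.
\]
The kernel $H_K$ arises from $\sum_{k\in K}\psi_k(x)\psi_k(y)$ by centering in $x$ and then in $y$, and centering does not increase the second moment. By orthonormality
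\[
\E H_K^2(X_1,X_2)\le\|p\|_\infty^2\iint\Big(\sum_{k\in K}\psi_k(x)\psi_k(y)\Big)^2dx\,dy=\|p\|_\infty^2\,\#K .
\]
Since $2(n-1)\ge n$, the lemma follows. \qed

\section{Enrichment procedure}

Let $f\in\mathcal S$ be a density with index $m$ and let $0<\pi<1$. Let $\xi=\xi_{d+2}$ be the density proportional to $(9/4-x^2)_+^{d+3}$. From now on
\[
p=f_\pi=(1-\pi)f+\pi\xi .
\]
As in the proof in \cite{CDW}, the enriched sample $X_1,\dots,X_n$ consists of independent variables with density $p$. Since $\xi\in C^{d+2}(\R)$, the function $p$ is piecewise-smooth with the same index and the same defects $D\subset[-1,1]$ as $f$. It is bounded, its support is $[-3/2,3/2]$, and
\begin{equation}\label{kappa}
p\ge\kappa:=\pi\,\xi(5/4)>0\quad\text{on }[-5/4,5/4].
\end{equation}

\begin{lemma}\label{enrich}
For large $j$ we have $\tilde\sigma_j\gtrsim h^{m+1/2}$ and
\[
|u(x)|\lesssim h^{-1/2}\quad\text{for all }x,\qquad |u(x)|\lesssim h^{1/2}\quad\text{if }\dist(x,D)>Sh .
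\]
\end{lemma}

\noindent\textbf{Proof}: Take $k$ from Lemma \ref{coef}(iii). For large $j$ we have $I_k\subset[-5/4,5/4]$. Since $\int\psi_k=0$, the Cauchy--Schwarz inequality and \eqref{kappa} give
\[
h^{2m+1}\lesssim\beta_k^2=\Big(\int_{I_k}(Q_jp-\theta)\psi_k\Big)^2\le\int_{I_k}(Q_jp-\theta)^2\le\frac{\tilde\sigma_j^2}{\kappa}.
\]
Every point lies in at most $S+1$ of the intervals $I_k$, and $\|\psi_k\|_\infty\lesssim h^{-1/2}$. By Lemma \ref{coef}, $|Q_jp(x)|\lesssim h^m$ for all $x$ and $|Q_jp(x)|\lesssim h^{m+1}$ if $\dist(x,D)>Sh$. The remaining points $x$ form a set of measure $O(h)$, so $\theta=\int p\,Q_jp\lesssim h^{m+1}$. Dividing by $\tilde\sigma_j$ we obtain both bounds for $u$. \qed

\begin{remark}
Each observation comes from $\xi$ with probability $\pi$, and \eqref{goal} has to be read in this way. Suppose that exactly $\pi n$ observations came from $\xi$. For fixed $j$ and $n\to\infty$ the delta method would give $T_{n,j}$ a normal limit with variance
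\[
1-\frac{\pi}{1-\pi}\,\frac{\langle Q_jp,\,Q_jp-Q_j\xi\rangle^2}{\tilde\sigma_j^2}.
\]
For large $j$ this is less than $1$, because $\|Q_jp\|_2\gtrsim h^{m+1/2}$ and $\|Q_j\xi\|_2\lesssim h^{m+1}$.
\end{remark}

\section{Normal approximation}

For a random variable $Z$ we write
\[
\|Z\|=(\E Z^2)^{1/2},\qquad \rho(Z)=\sup_{z\in\R}|P(Z\le z)-\Phi(z)|.
\]
We use the following case of the classical inequality (see \cite[Section XVI.5]{F}).

\begin{thm}[Berry--Esseen inequality]\label{BE}
Let $Z$ be a finite sum of independent centered variables, each of modulus at most $b$, and let $V=\Var Z>0$. Then $\rho(Z/\sqrt V)\le cb/\sqrt V$, where $c$ is an absolute constant.
\end{thm}

\noindent Let $A$ be a Borel set with $\alpha=P(X_1\in A)>0$. We hide the observations that fall into $A$: put $Y_i=X_i$ if $X_i\notin A$, and $Y_i=*$ otherwise. Let $Y=(Y_1,\dots,Y_n)$.

\begin{lemma}\label{cond}
Suppose that $|u|\le b\sqrt n$ everywhere and $|u|\le w\sqrt\alpha$ outside $A$, where $w^2\le1/2$. Let $R_0,R_1$ be square integrable, and let $R_0$ be a function of $Y$ with $\E R_0=0$. Then
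\[
\rho(W+R_0+R_1)\le(9c+8)b+\|R_0\|\,(w+\|R_0\|)+2\|R_1\|^{2/3}.
\]
\end{lemma}

\noindent\textbf{Proof}: For $t>0$ we have $\rho(W+R_0+R_1)\le\rho(W+R_0)+t+P(|R_1|>t)$. Chebyshev's inequality with $t=\|R_1\|^{2/3}$ accounts for the last term of the lemma, so we may assume that $R_1=0$.

Let $W_0=\E(W|Y)$ and $Z=W-W_0$. The variable $\E(u(X_1)|Y_1)$ equals $u(X_1)$ if $X_1\notin A$. Since $\E u(X_1)=0$, it equals $-\alpha^{-1}\E[u(X_1)\mathbf 1_{\{X_1\notin A\}}]$ otherwise. Hence
\[
\|W_0\|^2=\|\E(u(X_1)|Y_1)\|^2\le(1-\alpha)\alpha w^2+(1-\alpha)^2w^2\le w^2 .
\]
Given $Y$, the variable $Z$ is a sum of independent centered terms of modulus at most $2b$. Its conditional variance $V=n^{-1}\sum_i\Var(u(X_i)|Y_i)$ is a sum of independent variables with values in $[0,b^2]$. Therefore
\[
v:=\E V=1-\|W_0\|^2\in[1/2,1],\qquad \Var V\le b^2v\le b^2 .
\]
Put $F(x)=\Phi(x/\sqrt v)$. Then
\[
\sup_x|P(Z\le x\,|\,Y)-F(x)|\le4cb+4|V-v| .
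\]
This is trivial if $|V-v|>1/4$. Otherwise $V\ge1/4$, and it follows from Theorem \ref{BE} and the bound $|\frac{\partial}{\partial s}\Phi(x/\sqrt s)|\le1$ for $s\ge1/4$. Now substitute $x=z-W_0-R_0$ and $x=z-W_0$, which are functions of $Y$, and take expectations. We obtain
\[
|P(W+R_0\le z)-P(W\le z)|\le(8c+8)b+\big|\E[F(z-W_0-R_0)-F(z-W_0)]\big| .
\]
Since $\E R_0=0$, we may add $F'(z)R_0$ under the last expectation. By the mean value theorem and $|F''|\le1$,
\[
|F(z-W_0-R_0)-F(z-W_0)+F'(z)R_0|\le|R_0|\,(|W_0|+|R_0|).
\]
The mean of the right side is at most $\|R_0\|(w+\|R_0\|)$. Finally $\rho(W)\le cb$ by Theorem \ref{BE}. \qed

\medskip\noindent
It remains to choose the set $A$.

\begin{thm}\label{main}
Consider an $r$-RWB satisfying Assumption \ref{assum}, and fix $0<\pi<1$ and $C_1>0$. Let $f\in\mathcal S$ be a density with index $m$, and let $X_1,\dots,X_n$ be independent with density $f_\pi$. There are $M$ and $N$, depending on $f$, such that for all $j\ge N$ and all $n\ge C_12^{j(2m+3)}$
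\[
\rho(T_{n,j})^2\le M\,2^{-j/5}\,n^{-\frac1{2m+3}}.
\]
In particular, after increasing $N$, inequality \eqref{goal} holds with $C=1$ for every density $f\in\mathcal S$.
\end{thm}

\noindent\textbf{Proof}: Let $j$ be large and put $\lambda=n^{-1/(4m+6)}$. The condition on $n$ says that $\lambda^2\lesssim h$. Hence the quantity
\begin{equation}\label{eps}
\varepsilon:=n^{-1/2}h^{-(m+1)}=\lambda\,(\lambda^2/h)^{m+1}
\end{equation}
satisfies $\varepsilon\lesssim\lambda$ and $\varepsilon^2\lesssim\lambda^2(\lambda^2/h)^{1/2}=\lambda^3h^{-1/2}$. Take
\[
A=\{x:\dist(x,D)\le h^{4/5}\}.
\]
For large $j$ we have $Sh\le h^{4/5}\le1/4$, and $\alpha\ge2\kappa h^{4/5}$ by \eqref{kappa}. By Lemma \ref{enrich}, the function $u$ satisfies the assumptions of Lemma \ref{cond} with
\[
b\lesssim(nh)^{-1/2}\le\varepsilon h^{1/2},\qquad w\lesssim h^{1/2-2/5}=h^{1/10}.
\]

Let $K_1$ be the set of $k\in K_*$ such that $I_k$ meets $A$, and let $K_0=K_*\setminus K_1$. Then $\#K_0\lesssim h^{-1}$ and $\#K_1\lesssim h^{-1/5}$. For $k\in K_0$ the function $\psi_k$ vanishes on $A$, so $R(K_0)$ is a function of $Y$. By Lemmas \ref{hoef} and \ref{enrich} we have $T_{n,j}=W+R(K_0)+R(K_1)$, $\E R(K_0)=0$ and $\|R(K)\|^2\lesssim\varepsilon^2h\,\#K$. Thus
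\[
\|R(K_0)\|\lesssim\varepsilon\lesssim\lambda,\qquad \|R(K_1)\|^2\lesssim\varepsilon^2h^{4/5}\lesssim\lambda^3h^{3/10}.
\]
Lemma \ref{cond} and $\lambda\lesssim h^{1/2}$ now give
\[
\rho(T_{n,j})\lesssim\lambda h^{1/2}+\lambda(h^{1/10}+\lambda)+\lambda h^{1/10}\lesssim\lambda h^{1/10},
\]
and squaring completes the proof. \qed

\medskip\noindent
We end with two comments, which are not needed for the proof.

\begin{remark}\label{unbounded}
Let $f\in\mathcal S$ be a density. On an interval without defects where $f$ is positive, subtract a small smooth bump and add a much narrower smooth bump of the same mass. The new density belongs to $\mathcal S$, and its $L^2$ and $L^\infty$ norms can be made arbitrarily large. The constants in \cite[Lemmas 6.1 and 6.2]{CDW} depend on these norms. In Theorem \ref{main} this dependence is absorbed by the factor $2^{-j/5}$.
\end{remark}

\begin{remark}\label{sharp}
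If one accepts a deep inequality for U-statistics, then Lemmas \ref{hoef} and \ref{enrich} give a better rate. The theorem of Alberink and Bentkus \cite{AB}, in the form \cite[(1.11)]{JLWZ}, bounds $\rho(T_{n,j})$ by an absolute constant times
\[
\frac{\E|u(X_1)|^3}{\sqrt n}+\E R(K_*)^2+\frac{\big|\E[u(X_1)u(X_2)H_{K_*}(X_1,X_2)]\big|}{2\tilde\sigma_j\sqrt n}.
\]
The last numerator equals $\sum_k\langle up,\psi_k\rangle^2\le\|p\|_\infty$. So the whole expression is $O(\varepsilon h^{1/2}+\varepsilon^2)$, which is $O(\lambda^2)$ by \eqref{eps}. That is, $\rho(T_{n,j})\lesssim n^{-1/(2m+3)}$, with a constant depending on $f$.
\end{remark}

\end{document}
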